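# Sublinear Teams Match Randomized Online Learning on Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization is essential for online learning with movement costs. On any $n$-point metric space $X$, the best deterministic competitive ratio is $2n-1$, while the best randomized ratio $\rho(X)$ is $O(\log^2 n)$. In this paper, we ask how many deterministic learners are needed to replace a randomized one when the team pays its average cost. The best published bound that holds on every metric uses $n^2/\varepsilon$ learners to come within a factor $1+\varepsilon$ of $\rho(X)$. We prove that $k$ learners achieve the ratio $(1+\varepsilon)\rho(X)+O(n/(\varepsilon^5k))$. Hence the optimal ratio of a team is $\Theta(\rho(X)+n/k)$ for every metric and every $k$, and $o(n)$ learners attain the randomized ratio together with its leading constant. The learners act as particles that track a moving distribution. They descend a Wasserstein potential that is smoothed by a dynamically maintained electrical network.

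## 1 Introduction

An online learner often has to pay for changing its decision as well as for the decision itself. Metrical task systems (MTS) are the standard model of this situation (Borodin et al., 1992). The learner moves among the $n$ points of a metric space $X$, pays for distance and for the loss at its location, and is compared with the best moving sequence in hindsight. The model is closely tied to prediction with expert advice (Blum and Burch, 2000).

The strongest algorithms maintain a probability distribution over $X$. They achieve a polylogarithmic competitive ratio $\rho(X)$, whereas no deterministic algorithm beats $2n-1$. However, a system with $k$ indivisible components can only realize distributions made of $k$ equal particles. The same is true of an algorithm that has $\log_2k$ random bits for its whole run. Write $\rho_k(X)$ for the best ratio of such a team. Independent sampling does not produce a good team, because the adversary can place losses exactly where the particles are. Nearest-point rounding also fails, because small oscillations of the distribution can move whole particles.

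Cosson and Massoulié (2024) introduced this problem and proved that $\rho_k(X)\le(1+\varepsilon)\rho(X)$ when $k\ge n^2/\varepsilon$. The general lower bound is only $\rho_k(X)\ge\max\{\rho(X),(2n-1)/k\}$. This leaves the required team size anywhere between $n/\rho(X)$ and $n^2$. The range $k<n$ has a particular difficulty. A single particle can then outweigh the probability of every point, so the team cannot in general be dominated pointwise by the distribution that it imitates.

In this work, we show that the lower bound is tight on every metric space. For all $k\ge1$ and $\varepsilon\in(0,1]$,

$$\rho_k(X)\le(1+\varepsilon)\rho(X)+\frac{Cn}{\varepsilon^5k},$$

where $C$ is universal. Thus $n/\rho(X)$ is a threshold. The quotient $\rho_k(X)/\rho(X)$ tends to one when $k\rho(X)/n\to\infty$, and it diverges when $k\rho(X)/n\to0$. The proof uses a randomized algorithm as a black box, so it also covers the metrics for which $\rho(X)$ is unknown. We first show how particles can track a distribution with almost no loss when a suitable network is given. We then maintain such a network online, at a total price proportional to $n$ times the offline optimum.

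## 2 Related Work

Borodin et al. (1992) determined the deterministic ratio of MTS. Bubeck et al. (2021) proved $\rho(X)=O(\log^2n)$ for all metrics and $\rho(X)=O(\log n)$ for ultrametrics, and Coester and Lee (2019) refined these guarantees. Bubeck et al. (2023) proved that $\rho(X)=\Omega(\log n)$ for every metric and $\rho(X)=\Omega(\log^2n)$ for some. The randomized ratio therefore depends on the geometry, and a worst-case bound does not say what a team can do on a given space.

Algorithms with a bounded number of random bits go back to Reingold et al. (1994). The closest work to ours is Cosson and Massoulié (2024). Besides the bound above, they showed that $\lceil\log_2n\rceil$ bits give ratio $O(\log n)$ on the uniform metric. We take from them the idea of rounding by descent on an optimal transport potential with auxiliary mass. Later work studies limited randomness for the $k$-server problem (Coester and Cosson, 2026) and for paging (arXiv:2612.40597). Guarantees with an additive $n/k$ term are known for collective tree exploration (Cosson and Massoulié, 2026). To our knowledge, no earlier result matches $\rho(X)$ on every metric with $o(n)$ learners, even up to a constant factor.

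Several of our tools have precedents. Electrical networks were used in online algorithms by Coppersmith et al. (1993), and quadratically regularized transport on graphs was studied by Essid and Solomon (2018). Our cells form a net tree (Har-Peled and Mendel, 2006). Assigning distinct representatives to its nodes is a device from bounded-degree spanners (Gottlieb and Roditty, 2008). Our hierarchy of hubs is a dynamic, weighted relative of the emulators of Thorup and Zwick (2006). Our markers follow a variant of the generalized work function algorithm (Burley, 1996). We prove all the properties that we need from these constructions.

## 3 Particle Tracking with a Given Network

In this section, we set up the problem and analyze the tracking rule under two assumptions on a network. Section 4 constructs a network that satisfies them.

### 3.1 Preliminaries

Let $(X,d)$ be a metric space with $n\ge2$ points and a starting point $o_0$. In round $t=1,\dots,T$, a learner sees $c_t:X\to[0,\infty)$, chooses $o_t$, and pays $d(o_{t-1},o_t)+c_t(o_t)$. Let $\mathrm{OPT}$ be the least total cost of any sequence. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\,\mathrm{OPT}+\beta$ on every input, with $\beta$ independent of the input. The infimum of such $\alpha$ over randomized algorithms is $\rho(X)$.

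A *team* consists of $k$ deterministic online algorithms, called particles, and pays their average cost. Its optimal ratio is $\rho_k(X)$.

For distributions $y_t$ on $X$, with $y_0$ concentrated at $o_0$, define

$$\mathrm{cost}(y)=\sum_{t=1}^T\big(W_1(y_{t-1},y_t)+\langle y_t,c_t\rangle\big),$$

where $W_1$ is the Wasserstein distance. The marginal laws of a randomized algorithm are deterministic online functions of the input. Their cost is at most the expected cost of the algorithm.

The *work function* is given by $w_0=d(o_0,\cdot)$ and

$$w_t(v)=\min_u\{w_{t-1}(u)+c_t(u)+d(u,v)\}.$$

It is 1-Lipschitz, nondecreasing in $t$, and satisfies $\min w_T=\mathrm{OPT}$. Put $\Delta_t=w_t-w_{t-1}$ and $Z=\mathrm{OPT}+\operatorname{diam}X$. Then

$$\sum_t\Delta_t(v)\le Z\quad\text{for every }v. \tag{1}$$

The term for $u$ in the minimum is at least $w_t(u)+d(u,v)$. Therefore

$$w_t(v)<w_t(u)+d(u,v)\ \text{ for all }u\ne v\quad\Longrightarrow\quad c_t(v)=\Delta_t(v). \tag{2}$$

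Fix $\varepsilon\in(0,1]$, and set $B=500/\varepsilon$ and $\theta=40/B$. All constants hidden by $O(\cdot)$ are universal. The *active set* is

$$A_t=\{v:\ w_t(v)\le w_t(u)+(1-5\theta)d(u,v)\text{ for all }u\}.$$

**Lemma 1** (Active target). *Given an $\alpha$-competitive randomized algorithm with additive constant $\beta$, one can compute online distributions $y_t$ supported on $A_t$ such that $\mathrm{cost}(y)\le\alpha\,\mathrm{OPT}/(1-5\theta)+\beta$.*

*Proof.* See Appendix A.

### 3.2 Tracking Algorithm for a Given Network

Let $V=X\cup L$ be a finite metric space extending $X$. We call the points of $L$ *leaves*. A *network* is a finite collection of arcs. Each arc has a tail $p\in V$, a head $q\in V$, a weight $\omega>0$, and a positive length $\ell\ge d(p,q)$. For functions $\varphi,\chi$ on $V$, define

$$R(\varphi)=\sum_{\text{arcs}}\frac{\omega\ell}{2}\Big(2+\frac{\varphi(p)-\varphi(q)}{\ell}\Big)^2,\qquad E(\chi)=\sum_{\text{arcs}}\frac{\omega}{2\ell}\big(\chi(p)-\chi(q)\big)^2.$$

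Then $R(\varphi+\chi)=R(\varphi)+\langle\nabla R(\varphi),\chi\rangle+E(\chi)$. We view an arc as carrying the flow $\omega(2+(\varphi(p)-\varphi(q))/\ell)$. This flow lies in $[\omega,3\omega]$ when $\varphi$ is 1-Lipschitz, and $\partial_vR$ is the outflow minus the inflow at $v$.

For a vector $\zeta$ on $V$ with sum zero, the *potential* is

$$\Phi(\zeta)=\max_{\varphi\ \text{1-Lipschitz}}\big\{\langle\zeta,\varphi\rangle-R(\varphi)\big\}.$$

Let $x(v)$ be the number of particles at $v$, and let $y$ be a distribution on $X$. We evaluate $\Phi$ at $x-ky$ and make the following assumptions, with parameters $K\ge0$ and $\eta<1/2$.

**Assumption 2** (Bounded absorption). For every 1-Lipschitz $\varphi$, we have $\partial_vR(\varphi)\le0$ for $v\in X$ and $\partial_vR(\varphi)\le K$ for $v\in L$.

**Assumption 3** (Low resistance). For all $v,v'\in L\cup\operatorname{supp}y$ and every 2-Lipschitz $\chi$,

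$$\chi(v)-\chi(v')\le E(\chi)+\eta\,d(v,v').$$

Call $u\in X$ *overloaded* if $x(u)\ge ky(u)+1$, and call $u\in L$ overloaded if $x(u)\ge K+1$. While some $u$ is overloaded, the tracking rule moves one particle from $u$ to a point $v\ne u$ that satisfies

$$\Phi(x-\mathbf 1_u+\mathbf 1_v-ky)\le\Phi(x-ky)-(1-2\eta)\,d(u,v). \tag{3}$$

### 3.3 Theoretical Analysis for Tracking

**Lemma 4** (Descent). *Under Assumptions 2 and 3, every overloaded point admits a move satisfying (3). The rule stops after finitely many moves.*

*Proof.* See Appendix B.

**Remark:** The network is needed for (3). Take the uniform metric with $k=1$, and let $y$ be uniform on the $n-1$ unoccupied points. With no arcs, $\Phi$ is the Wasserstein distance, and any move of length one lowers it by only $1/(n-1)$. A network of low resistance lets one particle settle many small deficits at once.

## 4 The Team Algorithm on a General Metric Space

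In this section, we construct the network. Its flows must originate at leaves, and each leaf may attract about $K$ particles. These particles need a cheap physical location. By (1) and (2), keeping one particle at every point that satisfies the condition in (2) incurs a total loss of at most $nZ$. The main difficulty is to stop leaves of many different scales from using the same point.

We proceed in three steps. *Sites* mark the places where the network is needed. *Carriers* provide physical locations near the sites, with at most three carriers at any point. *Posts* pair sites with carriers, and each post receives one leaf. All arbitrary choices below are made by a fixed deterministic rule.

### 4.1 Cells and Sites

Let $\delta_j=d_{\min}B^{j-1}$, where $d_{\min}$ is the smallest positive distance. Put $N_0=X$. For $j\ge1$, let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances greater than $\delta_{j-1}$. Give each point of $N_{j-1}$ a nearest point of $N_j$ as its parent.

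The descendants in $X$ of a point $a\in N_j$ form a *cell* of scale $j$ with center $a$. Cells are nested, and each point of this cell is within $2\delta_{j-1}$ of $a$. A cell of scale $j$ is *relevant* if it contains a point $u$ such that $\delta_{j+1}\le d(u,v)<\delta_{j+2}$ for some $v\in X$.

Each cell has a flag, initially down. For a cell of scale $j$ with center $a$, define

$$S_t=\max\Big\{\frac{w_t(a)-w_t(u)}{d(a,u)}:\ d(a,u)>\delta_j/10\Big\},\qquad\max\emptyset=-\infty.$$

In round $t$, the flag is set up if $S_t\le1-4\theta$, set down if $S_t\ge1-3\theta$, and otherwise left unchanged. A cell is *open* if its flag and the flags of all its ancestors are up.

At each scale $j$, we maintain a maximal family of open relevant cells whose centers are more than $\delta_j$ apart. In each round we delete the members that are no longer open, and then add members greedily. The members are called *sites*, and a cell that is added again counts as a new site. For a site $\sigma$ of scale $j$, we write $a_\sigma$ for its center and $\delta_\sigma=\delta_j$.

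**Lemma 5** (Site budget). *There are at most $8n$ relevant cells. After round $t$, every cell that meets $A_t$ is open, and every point of an open relevant cell of scale $j$ is within $2\delta_j$ of the center of a site of scale $j$. Summing over all sites ever created, $\sum_\sigma\delta_\sigma\le8nBZ$.*

*Proof.* See Appendix C.

### 4.2 Carriers and Posts

Each site $\sigma$ has a *marker* $m_\sigma\in X$, initially $a_\sigma$. It may also have one *host*, which is a site of smaller scale. It is then the *guest* of that host, and each site has at most one guest. The sites thus form disjoint chains, with scales increasing upward. The *position* of every site in a chain is the marker of the bottom site.

Round $t$ consists of the following operations, performed one at a time.

1. Delete and create sites as in Section 4.1. A deleted site loses its links to its host and guest. A new site has neither.
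2. For each site $\sigma$ without a host, replace $m_\sigma$ by a minimizer over $u\in X$ of
$$w_t(u)+(1-2\theta)d(a_\sigma,u)+\theta\,d(m_\sigma,u). \tag{4}$$
3. Repeat the following *link operation* while possible. Choose a site $\tau$ without a guest and a site $\sigma$ of larger scale with $d(m_\sigma,a_\tau)\le\delta_\tau/2$. Require that $\sigma$ has no host, or a host of smaller scale than $\tau$. Make $\tau$ the host of $\sigma$, and release the former host.

A site is *shallow* if at most two sites lie above it in its chain, and *deep* otherwise. A *carrier* is a site together with a maximal run of operations during which it is shallow. It has the scale, center and position of that site. Put $D_j=2\delta_{j+2}$.

**Lemma 6** (Carrier budget).

(a) *The position of a site $\sigma$ is always within $\delta_\sigma/5$ of $a_\sigma$.*

(b) *After each round, distinct deep sites of scale $j$ have centers more than $2D_j$ apart.*

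(c) *The sum of $\delta_\sigma$ over all carriers is $O(nBZ)$. Their total travel is $O(nB^2Z)$. The losses $c_t$ at their positions after round $t$, summed over all carriers and rounds, are at most $3nZ$.*

*Proof.* See Appendix D.

A *post* pairs a site with a carrier of the same scale. Its *anchor* is the center of the site. At the end of each round, every shallow site without a post receives a post with its own carrier. Every deep site of scale $j$ without a post *borrows* a carrier of scale $j$ whose center is within $D_j$ of its own, if one exists. A post is deleted when its site is deleted or its carrier ends. A borrowed post is also deleted when its site becomes shallow.

**Lemma 7** (Posts). *After each round, every carrier serves at most two posts, and the carrier of a post of scale $j$ is within $2D_j$ of the anchor. Any two distinct sites of scale $j$ with centers within $D_j$ both have posts. The sum of $\delta_\sigma$ over all posts ever created is $O(nBZ)$.*

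*Proof.* See Appendix E.

### 4.3 The Dynamic Network and the Team Algorithm

Joining all nearby posts directly could require quadratically many arcs. The next lemma obtains low resistance at a constant amortized price per post.

**Lemma 8** (Dynamic network). *Let $D,\Lambda>0$. Suppose that an initially empty collection of nodes, each at a fixed point of $X$, undergoes batches of insertions and deletions, with $I$ insertions in total. One can maintain a network on $X$ online such that the following hold after every batch.*

(a) *At each point, three times the outgoing weight minus the incoming weight is at most $1800\Lambda$ times the number of nodes there.*

(b) *Any two nodes within distance $D$ are joined by an undirected path with $\sum\ell/\omega\le4D/\Lambda$.*

(c) *The sum of $\omega\ell$ over all arcs ever created is $O(I\Lambda D)$.*

*Proof.* See Appendix F.

For each scale $j$, we apply Lemma 8 to the posts of that scale, located at their anchors, with $D=D_j$ and $\Lambda=B^2$. We also attach to each such post a new leaf by a pendant edge of length $2D_j$ at its anchor. We add an arc from this leaf to the anchor, of length $2D_j$ and weight $1800B^2$. This defines $V$ and the network.

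**Algorithm 1: Team tracking.** Start all $k$ particles at $o_0$. In round $t$:

1. Compute $w_t$ and the distribution $y_t$ of Lemma 1. Update the sites, carriers and posts.
2. For each deleted post, move the particles on its leaf to its anchor. Then update $V$ and the network.
3. Apply rule (3) with $y=y_t$ until no point is overloaded.
4. A particle at $v\in X$ plays $v$. A particle at a leaf plays the position of the carrier of that post.

### 4.4 Proof of the Competitive Bound

The next lemma shows that step 3 is well defined.

**Lemma 9** (Validity of the network). *In step 3 of every round, Assumptions 2 and 3 hold with $K=5400B^2$ and $\eta=12/B$.*

*Proof.* See Appendix G.

Summing the changes of the potential now gives the main result.

**Theorem 10** (Competitive bound on every metric). *There is a universal constant $C$ such that, for every $n$-point metric space $X$, every $k\ge1$ and every $\varepsilon\in(0,1]$,*

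$$\max\Big\{\rho(X),\frac{2n-1}{k}\Big\}\ \le\ \rho_k(X)\ \le\ (1+\varepsilon)\rho(X)+\frac{Cn}{\varepsilon^5k}.$$

*Proof.* See Appendix H.

## 5 Consequences

### 5.1 Team Size

Taking $\varepsilon=1$ gives

$$\rho_k(X)=\Theta\big(\rho(X)+n/k\big)$$

for every $X$ and $k$, with universal constants. Every bound on a randomized ratio therefore transfers to teams. For example, every ultrametric has $\rho_k(X)=\Theta(\log n+n/k)$.

Applying Theorem 10 with $\varepsilon/2$ shows that $\rho_k(X)\le(1+\varepsilon)\rho(X)$ whenever

$$k\ge\frac{64\,Cn}{\varepsilon^6\rho(X)}.$$

Every metric has $\rho(X)=\Omega(\log n)$ (Bubeck et al., 2023). So $O(n/(\varepsilon^6\log n))$ learners always suffice. In particular, $\lceil n/\sqrt{\log n}\rceil$ learners achieve $(1+o(1))\rho(X)$ uniformly over all $n$-point metrics.

### 5.2 Random Bits

An algorithm that uses $b$ fair bits in total is a team of size $2^b$. Let $b_\varepsilon(X)$ be the least $b$ with $\rho_{2^b}(X)\le(1+\varepsilon)\rho(X)$. The two sides of Theorem 10 give

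$$\log_2\frac{n}{\rho(X)}-1\ \le\ b_\varepsilon(X)\ \le\ \log_2\frac{n}{\rho(X)}+6\log_2\frac1\varepsilon+O(1).$$

For fixed $\varepsilon$, this determines the randomness needed on each metric up to an additive constant, for an unbounded horizon.

## 6 Conclusion

We determined the competitive ratio of a team of $k$ deterministic learners on every finite metric space, up to a universal constant. We also showed that a team much larger than $n/\rho(X)$ loses only a factor $1+o(1)$ against unlimited randomization. The guarantee compares competitive ratios, since the randomized algorithm is run on modified losses. We have not optimized the dependence on $\varepsilon$ or analyzed running time. Whether $\rho_k(X)\le\rho(X)+O(n/k)$ always holds remains open.

## References

- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.
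- S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! *STOC*, 2023.
- S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM Journal on Computing*, 2021.
- W. R. Burley. Traversing layered graphs using the work function algorithm. *Journal of Algorithms*, 1996.
- C. Coester and R. Cosson. Randomized $k$-server in polynomial time. arXiv:2605.01497, 2026.
- C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.
- D. Coppersmith, P. Doyle, P. Raghavan and M. Snir. Random walks on weighted graphs and applications to on-line algorithms. *Journal of the ACM*, 1993.
- R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024. arXiv:2403.11267.
- R. Cosson and L. Massoulié. Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.
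- M. Essid and J. Solomon. Quadratically regularized optimal transport on graphs. *SIAM Journal on Scientific Computing*, 2018.
- L.-A. Gottlieb and L. Roditty. An optimal dynamic spanner for doubling metric spaces. *ESA*, 2008.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.
- How much initial randomness does paging need? arXiv:2612.40597.
- N. Reingold, J. Westbrook and D. Sleator. Randomized competitive algorithms for the list update problem. *Algorithmica*, 1994.
- M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. *SODA*, 2006.

## Appendix A. Proof of Lemma 1

We first construct a cheap path through the active sets. Let $v_T$ minimize $w_T$. Going backward, let $v_{t-1}$ minimize $w_{t-1}(u)+(1-5\theta)d(u,v_t)$ over $u$. The triangle inequality gives $v_t\in A_t$ for every $t$. In particular $v_0=o_0$, because $A_0=\{o_0\}$. By minimality and (2),

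$$w_{t-1}(v_{t-1})+(1-5\theta)d(v_{t-1},v_t)\le w_{t-1}(v_t)=w_t(v_t)-c_t(v_t).$$

Summing shows that this path costs at most $\mathrm{OPT}/(1-5\theta)$.

Define $c'_t=c_t$ on $A_t$, and $c'_t=\max_uc_t(u)+2\operatorname{diam}X$ elsewhere. Run the given algorithm on $c'$, and let $y'_t$ be its marginal laws. The path above has the same cost under $c'$. So the cost of $y'$ under $c'$ is at most $\alpha\,\mathrm{OPT}/(1-5\theta)+\beta$.

Obtain $y_t$ by moving all the mass of $y'_t$ outside $A_t$ to a minimizer of $w_t$. Each unit moved adds at most $2\operatorname{diam}X$ to the movement cost. Its loss under $c_t$ is smaller than its former loss under $c'_t$ by at least that amount. Hence $\mathrm{cost}(y)$ satisfies the same bound. ∎

## Appendix B. Proof of Lemma 4

Put $\zeta=x-ky$. A maximizer $\varphi$ in the definition of $\Phi(\zeta)$ exists, because the 1-Lipschitz functions modulo constants form a compact set. Let $g=\zeta-\nabla R(\varphi)$. Its coordinates sum to zero. By Assumption 2, an overloaded point $u$ has $g(u)\ge1$, and every point with $g<0$ belongs to $L\cup\operatorname{supp}y$.

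By first-order optimality, $\varphi$ maximizes $\langle g,\cdot\rangle$ among 1-Lipschitz functions. Let $\pi$ be an optimal transport plan from $g^+$ to $g^-$. Kantorovich–Rubinstein duality gives $\varphi(p)-\varphi(q)=d(p,q)$ whenever $\pi(p,q)>0$. Define the probability vector $\mu(q)=\pi(u,q)/g(u)$, and note that $\mu(q)\le\pi(u,q)$. Choose $v\in\operatorname{supp}\mu$ farthest from $u$. Then $v\ne u$, since $g(v)<0$.

Take any 1-Lipschitz $\psi$, and put $\chi=\psi-\varphi$. On the support of $\pi$ we have $\chi(p)-\chi(q)\le0$. Dropping nonpositive terms gives

$$\langle g,\chi\rangle=\sum_{p,q}\pi(p,q)\big(\chi(p)-\chi(q)\big)\le\sum_q\mu(q)\big(\chi(u)-\chi(q)\big).$$

Expanding $R$ at $\varphi$, we obtain

$$\begin{aligned}
\langle\zeta-\mathbf 1_u+\mathbf 1_v,\psi\rangle-R(\psi)
&=\Phi(\zeta)+\langle g,\chi\rangle-E(\chi)+\chi(v)-\chi(u)-d(u,v)\\
&\le\Phi(\zeta)-d(u,v)+\sum_q\mu(q)\big(\chi(v)-\chi(q)-E(\chi)\big)\\
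&\le\Phi(\zeta)-d(u,v)+\eta\sum_q\mu(q)\,d(v,q).
\end{aligned}$$

The last line uses Assumption 3. By the choice of $v$, we have $d(v,q)\le2d(u,v)$ on $\operatorname{supp}\mu$. Maximizing over $\psi$ proves (3). The rule terminates because $\Phi$ strictly decreases and there are finitely many configurations. ∎

## Appendix C. Proof of Lemma 5

**Relevant cells.** The center $a$ of a relevant cell of scale $j$ has a partner $a'\in N_j\setminus\{a\}$ within distance $2\delta_{j+2}$. Indeed, take the center of the cell containing the point $v$ in the definition of relevance. Points of $N_{j+4}$ are more than $\delta_{j+3}\ge4\delta_{j+2}$ apart. So the relevant centers that lie in $N_{j+4}$ have distinct partners, all outside $N_{j+4}$. There are therefore at most $2|N_j\setminus N_{j+4}|$ relevant cells of scale $j$. The sum over $j$ is at most $8n$.

**Covering.** Suppose that a cell of scale $j$ with center $a$ contains a point of $A_t$. If $d(a,u)>\delta_j/10$, then

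$$w_t(a)-w_t(u)\le(1-5\theta)d(a,u)+4\delta_{j-1}\le(1-4\theta)d(a,u).$$

So its flag is up. The same holds for its ancestors, and the cell is open. By maximality of the family of sites, every point of an open relevant cell is within $\delta_j+2\delta_{j-1}\le2\delta_j$ of the center of a site of scale $j$.

**Budget.** Suppose that the flag of a cell of scale $j$ goes up in round $s$ and next goes down in round $t$. Let $u$ attain $S_t$. Since $w_t(u)\ge w_s(u)$,

$$w_t(a)-w_s(a)\ge\theta\,d(a,u)\ge4\delta_{j-1}.$$

By (1), this flag goes down at most $Z/(4\delta_{j-1})$ times. A site is deleted only when its own flag or an ancestor's flag goes down. Thus a cell of scale $j$ gives rise to at most

$$1+\sum_{i\ge j}\frac{Z}{4\delta_{i-1}}\le1+\frac{BZ}{2\delta_j}$$

sites. A relevant cell has $\delta_j\le\operatorname{diam}X\le Z$, so it contributes at most $BZ$ to $\sum_\sigma\delta_\sigma$. ∎

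## Appendix D. Proof of Lemma 6

**Markers.** Let $m'$ minimize (4). Comparing it with an arbitrary $u$ gives $w_t(m')\le w_t(u)+(1-\theta)d(u,m')$. Hence $c_t(m')=\Delta_t(m')$ by (2). Comparing it with $a_\sigma$ gives

$$w_t(a_\sigma)-w_t(m')\ge(1-3\theta)\,d(a_\sigma,m').$$

The flag of the site is up, so $S_t<1-3\theta$. It follows that $d(a_\sigma,m')\le\delta_\sigma/10$.

A marker does not move while its site has a host. Let $z$ be the position of $\sigma$. Induction up the chain gives

$$d(z,a_\sigma)\le\delta_\sigma/5,\qquad d(z,m_\sigma)\le\delta_\tau\ \text{ if $\sigma$ has host $\tau$}. \tag{5}$$

Indeed, $d(z,m_\sigma)\le\delta_\tau/5+\delta_\tau/2$, and $\delta_\tau+\delta_\sigma/10\le\delta_\sigma/5$. This proves (a).

**Link operations.** Let $\Gamma$ be the sum of $\delta_\sigma$ over the current sites without a guest. Creating or deleting $\sigma$ raises $\Gamma$ by at most $\delta_\sigma$. A link operation with new host $\tau$ lowers it by at least $\delta_\tau-\delta_\tau/B\ge\delta_\tau/2$. So the link operations of each round terminate, and Lemma 5 gives

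$$\sum_{\text{link operations}}\delta_\tau\le4\sum_\sigma\delta_\sigma=O(nBZ). \tag{6}$$

**Separation.** At the end of a round, consider two chains with positions $z,z'$ and top sites $\tau,\tau'$, where $\delta_\tau\le\delta_{\tau'}$. We claim that

$$d(z,z')\ge\delta_\tau/4. \tag{7}$$

If the second chain has a site of the same scale as $\tau$, the two centers are more than $\delta_\tau$ apart, and (5) proves the claim. Otherwise, let $\sigma$ be the lowest site of the second chain with $\delta_\sigma>\delta_\tau$. Its host, if any, has smaller scale than $\tau$. No link operation applies, so $d(m_\sigma,a_\tau)>\delta_\tau/2$. By (5),

$$d(z,z')>\big(\tfrac12-\tfrac15-\tfrac1B\big)\delta_\tau\ge\delta_\tau/4.$$

Two deep sites of scale $j$ lie in different chains whose tops have scale at least $j+3$. Their centers are therefore at least $\delta_{j+3}/4-\delta_j>2D_j$ apart. This proves (b).

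By (7), distinct chains have distinct positions. Each position is a marker that was updated in the current round, so its loss equals $\Delta_t$ there. A chain has at most three carriers. By (1), the total loss of the carriers is at most $3nZ$.

**Travel of markers.** Fix a site $\sigma$ that is present at the end of rounds $t_0,\dots,t_1$. Let $m_t$ be its marker after round $t$, with $m_{t_0-1}=a_\sigma$. Put $f_t=w_t+(1-2\theta)d(a_\sigma,\cdot)$. Whether or not the marker is updated,

$$\theta\,d(m_{t-1},m_t)\le f_t(m_{t-1})-f_t(m_t).$$

Moreover, $f_{t_0}(a_\sigma)-f_{t_1}(m_{t_1})\le w_{t_1}(a_\sigma)-w_{t_1}(m_{t_1})\le\delta_\sigma/10$. Summing gives

$$\theta\sum_{t=t_0}^{t_1}d(m_{t-1},m_t)\le\frac{\delta_\sigma}{10}+\sum_{t=t_0+1}^{t_1}\Delta_t(m_{t-1}). \tag{8}$$

We sum (8) over all sites and split the last term into two parts. The sites that have no host after round $t-1$ have distinct markers, by (7). Their terms contribute at most $nZ$.

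Group the remaining terms by the link operation that created the current host $\tau$. Each group covers consecutive rounds, during which the marker is a fixed point $m$ with $d(m,a_\tau)\le\delta_\tau/2$. Telescoping and the Lipschitz property give $\sum\Delta_t(m)\le\sum\Delta_t(a_\tau)+\delta_\tau$ over the group. At any time, a relevant cell is the host of at most one site. By (1), Lemma 5 and (6), these terms contribute at most $8nZ+O(nBZ)$. Dividing by $\theta$, the total travel of the markers is $O(nB^2Z)$.

**Carriers.** Assign size $\delta_\sigma$ to the creation or deletion of $\sigma$, and size $\delta_\tau$ to a link operation with new host $\tau$. The sizes sum to $O(nBZ)$. A new carrier is either a new site or one of the top three sites of a part that was just cut off below the operation. So each operation starts at most three carriers, each with $\delta$ at most its size. This bounds the sum of $\delta_\sigma$ over carriers.

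Finally, each operation changes positions only in an upper part of one chain, so it moves at most three carriers. By (5), the displacement is at most $\delta_\sigma$ for a deletion and at most $2\delta_\tau$ for a link operation. For a marker update it equals the travel of the marker. The total is $O(nB^2Z)$, which completes (c). ∎

## Appendix E. Proof of Lemma 7

By Lemma 6(b), at most one deep site of scale $j$ has its center within $D_j$ of a given point. So a carrier serves at most its own post and one borrowed post. By Lemma 6(a), its position is within $D_j+\delta_j/5\le2D_j$ of either anchor.

Two distinct sites of scale $j$ with centers within $D_j$ cannot both be deep. A shallow one has its own post, and a deep one can borrow from the other. Hence both have posts.

Each carrier has at most one post of its own during its lifetime. A borrowed post either survives to the end, or is deleted when its site is deleted, its site starts a carrier, or its carrier ends. Each such event deletes at most one borrowed post, of the same scale. Thus, at each scale, the number of posts is at most a constant times the number of sites and carriers. Lemmas 5 and 6(c) finish the proof. ∎

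## Appendix F. Proof of Lemma 8

**Construction.** The given nodes have level zero. Put $r_i=7^iD$ and $\Lambda_i=10^i\Lambda$. When we process level $i$, we call the nodes of level $i+1$ *hubs*. An *up-arc* goes from a level-$i$ node to a hub, with weight $200\Lambda_i$ and length $3r_i$. A *side arc* joins two level-$i$ nodes in an arbitrary direction, with weight $\Lambda_i$ and length $r_i$. Deleting a node deletes its arcs.

After each batch, process the levels $i=0,1,\dots$ in order.

1. Delete every hub that has fewer than 100 incoming up-arcs.
2. While some point $p\in X$ has at least 200 level-$i$ nodes within $r_i$ and no hub within $2r_i$, create a hub at $p$. Give it *founding* up-arcs from exactly 200 of these nodes.
3. A node is *attached* if it holds an *attachment* up-arc. Give each unattached level-$i$ node such an arc to a hub within $3r_i$, if there is one.
4. Add and remove side arcs so that they join exactly the pairs of level-$i$ nodes within $r_i$ that are not both attached.

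**Property (a).** Coexisting hubs are more than $2r_i$ apart, so a node has at most one founding arc. A node with a side arc is within $r_i$ of an unattached node, possibly itself. It therefore has no hub within $2r_i$. By step 2, fewer than 200 nodes lie within $r_i$ of it, so it has fewer than 200 side arcs.

Thus the outgoing weight of a level-$i$ node is at most $600\Lambda_i$. For $i\ge1$, its incoming weight is at least $100\cdot200\Lambda_{i-1}=2000\Lambda_i$, which exceeds three times its outgoing weight. Only level-zero nodes contribute positively in (a), and each contributes at most $1800\Lambda$.

**Property (c).** Let $I_i$ be the number of level-$i$ nodes ever created. Assign each such node to the hub to which it holds a founding arc when it is deleted, or at the end if it survives. A deleted hub has lost more than 100 founders, and a surviving hub is assigned all 200 of its founders. Hence $I_{i+1}\le I_i/100$. In particular, there are finitely many levels.

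A node becomes unattached only on its creation or on the deletion of its hub. At level $i$, this happens at most $I_i+100I_{i+1}\le2I_i$ times. So at most $2I_i$ attachment arcs are created. Every new side arc has an endpoint where such an event occurred in the same batch, so at most $400I_i$ side arcs are created. There are $200I_{i+1}\le2I_i$ founding arcs. Therefore

$$\sum\omega\ell=O\Big(\sum_iI_i\Lambda_ir_i\Big)=O\Big(I\Lambda D\sum_i0.7^i\Big)=O(I\Lambda D).$$

**Property (b).** Take two distinct level-$i$ nodes within $r_i$. Either a side arc joins them, or both are attached to hubs that lie within $7r_i=r_{i+1}$ of each other. In the second case, continue with these hubs. The process ends at a side arc or a common node. The arcs used at level $i$ have total $\ell/\omega$ at most $r_i/\Lambda_i=0.7^iD/\Lambda$. The sum over levels is at most $4D/\Lambda$. ∎

## Appendix G. Proof of Lemma 9

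Every arc carries flow between $\omega$ and $3\omega$. By Lemma 8(a), the net outflow at $v\in X$ through arcs inside $X$ is at most $1800B^2$ per post anchored at $v$. The leaf arc of each such post brings in at least this amount. The outflow at a leaf is at most $5400B^2$. This proves Assumption 2.

For Assumption 3, take distinct $v,v'\in L\cup A_t$. Let $p,p'$ be their anchors, where a point of $X$ is its own anchor. Then $d(v,v')$ equals $d(p,p')$ plus the lengths of the pendant edges involved. We join $v$ to $v'$ by distinct arcs and by *gaps*. Across a gap, $\chi$ changes by at most twice the distance. Across an arc, its change $h$ satisfies

$$|h|\le\frac{\omega}{2\ell}h^2+\frac{\ell}{2\omega}.$$

The quadratic terms sum to at most $E(\chi)$. It remains to show that the other terms sum to at most $12\,d(v,v')/B$.

Join each leaf to its anchor by its arc. This contributes at most $1/B$ times the pendant length. If $p=p'$, we are done. Otherwise, choose $j\ge0$ with $\delta_{j+1}\le d(p,p')<\delta_{j+2}$.

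Suppose first that $v$ or $v'$ is a leaf of scale $i>j$. Use one gap from $p$ to $p'$. It contributes at most $2\delta_{i+1}$, which is $1/(2B)$ times the pendant length $4\delta_{i+2}$.

In the remaining case, each of $p,p'$ lies in $A_t$ or is the center of a site of scale at most $j$. The cells of scale $j$ containing them are therefore open, and they are relevant by the choice of $j$. Lemma 5 gives sites of scale $j$ with centers $a,a'$ within $2\delta_j$ of $p,p'$. We have $0<d(a,a')\le D_j$, so both sites have posts by Lemma 7. Use gaps from $p$ to $a$ and from $a'$ to $p'$, and the path of Lemma 8(b) from $a$ to $a'$. Together they contribute at most

$$8\delta_j+\frac{2D_j}{B^2}=12\delta_j\le\frac{12}{B}\,d(p,p').$$

This proves Assumption 3. ∎

## Appendix H. Proof of Theorem 10

**Lower bound.** Choosing a uniformly random member of a team gives a randomized algorithm, so $\rho_k(X)\ge\rho(X)$. A fixed member is a deterministic algorithm whose cost is at most $k$ times the average. Every deterministic algorithm on an $n$-point metric has ratio at least $2n-1$ (Borodin et al., 1992). Hence $k\rho_k(X)\ge2n-1$.

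For the upper bound, fix $\alpha>\rho(X)$ and run Algorithm 1 with an $\alpha$-competitive randomized algorithm.

**Movement in $V$.** Let $G$ be the sum of $\omega\ell$ over all arcs ever created. Let $M_2$ and $M_3$ be the total distances traveled in $V$ during steps 2 and 3 of the algorithm. A leaf holds fewer than $K+1$ particles after each round. By Lemmas 7 and 8(c), both $G$ and $M_2$ are at most

$$O\Big(\sum_{\text{posts}}B^2D_j\Big)=O(nB^5Z).$$

We now follow $\Phi(x-ky)$. It starts at zero. Taking $\varphi=0$ shows that it ends at a value of at least $-2G$. It changes as follows.

- Adding an arc does not increase it. Deleting an arc increases it by at most $9\omega\ell/2$.
- Adding or deleting an empty leaf without arcs leaves it unchanged, because Lipschitz functions extend to the leaf.
- The moves of step 2 increase it by at most $M_2$ in total.
- Replacing $y_{t-1}$ by $y_t$ increases it by at most $kW_1(y_{t-1},y_t)$.
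- By Lemmas 4 and 9, the moves of step 3 decrease it by at least $(1-24/B)M_3$ in total.

Consequently,

$$M_2+M_3\le\frac{k}{1-24/B}\sum_tW_1(y_{t-1},y_t)+O(nB^5Z). \tag{9}$$

**Movement in $X$.** Consider a particle that moves in $V$ during round $t$. If it starts or ends at a leaf, its walk traverses the corresponding pendant edge. By Lemma 7, the distance from the carrier to the anchor is at most the length of that edge. So the distance between its plays in rounds $t-1$ and $t$ is at most the length of its walk.

A particle that stays at a leaf moves with the carrier. Each carrier serves at most two leaves, and hence $O(B^2)$ particles. By Lemma 6(c), these moves add $O(nB^4Z)$ to (9).

**Losses.** After step 3, we have $x(u)<ky_t(u)+1$ for every $u\in X$. Since $x(u)$ is an integer, it is zero outside $A_t$. By (1) and (2), the particles on $X$ incur a total loss of at most

$$k\sum_t\langle y_t,c_t\rangle+\sum_t\sum_{u\in A_t}c_t(u)\le k\sum_t\langle y_t,c_t\rangle+nZ.$$

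By Lemma 6(c), the particles on leaves incur a total loss of $O(nB^2Z)$.

**Total.** Add these bounds, divide by $k$, and apply Lemma 1. The average cost of the team is at most

$$\frac{\mathrm{cost}(y)}{1-24/B}+O\Big(\frac{nB^5Z}{k}\Big)\le\left(\frac{\alpha}{(1-24/B)(1-200/B)}+O\Big(\frac{nB^5}{k}\Big)\right)\mathrm{OPT}+\beta',$$

where $\beta'$ does not depend on the input. With $B=500/\varepsilon$, the denominator is at least $1-\varepsilon/2\ge1/(1+\varepsilon)$. Letting $\alpha$ decrease to $\rho(X)$ proves the theorem. ∎
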